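\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{problem}[thm]{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\oG}{\overline{G}}
\newcommand{\oB}{\overline{B}}
\newcommand{\Rps}{R^{\mathrm{ps}}}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}
\title{Optimal Pricing in Multi Server Systems\\ with Fluctuating Poisson Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
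\maketitle

\begin{abstract}
\noindent We consider revenue maximization in a $K$ server loss system with exponential service times, where the rate $\lambda(t)$ of the Poisson arrivals varies with time and may be random. Let $q(B)$ be the probability of a sale at the best price for unit cost $B$, and let $\sigma=-q/q'$. For smooth regular valuation distributions, we prove that the optimal revenue is a concave functional of the process $\lambda$, for every $K$ and every flow of information about demand, if and only if $\sigma$ is concave. The condition holds for generalized Pareto valuations with finite mean, including exponential valuations and uniform valuations on $[0,b]$. Under this condition, the optimal revenue rate $\theta(\cdot)$ for constant demand gives two long-run bounds for every bounded demand pattern. Posting the stationary prices of the current rate earns at least the average of $\theta(\lambda(t))$. No policy, even with a perfect forecast, earns more than $\theta$ of the average rate. For exponential valuations and periodic demand, pricing without any forecast therefore earns a fraction of the optimum that is at least the geometric mean of $\lambda$ divided by its arithmetic mean. Without a condition on the valuations, each bound can fail by a factor approaching two. For unbounded valuations that satisfy the condition, the concavity and both bounds extend to finite queues and processor sharing with convex waiting costs.
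\end{abstract}

\section{Introduction}
A server farm rents a fixed number of machines to customers who come and go at random. Every sale occupies a server for a while, and may displace a later customer who would have paid more. A good price therefore depends on the number of busy servers and on the demand still to come. Ashok Krishnan, Singh, Maguluri and Parag~\cite{KSMP} determined the optimal prices when demand is statistically constant in time. For Poisson arrivals of rate $a$, they obtain the prices and the optimal revenue rate $\theta(a)$ from a scalar fixed point equation. Their study of renewal arrivals also shows that the mean arrival rate alone does not determine the revenue.

Demand at a real farm has daily cycles and random surges. The optimal price then depends on everything the provider knows about future demand, and the fixed point equation no longer applies. Two questions arise. Does fluctuating demand always cost revenue, when prices can respond to it? And how much is lost by ignoring the future and using the stationary prices of the current arrival rate?

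Experience with uncontrolled queues suggests that fluctuations are harmful. Under optimal pricing this can be wrong. The optimal revenue is a maximum over policies, and a maximum of concave functionals need not be concave. Indeed, fluctuations can almost double the revenue. We find the exact condition on a smooth regular valuation distribution under which concavity always survives the optimization. Under the same condition, the stationary solution of~\cite{KSMP} bounds the nonstationary problem from both sides.

\subsection{Our Contribution}
Service times are exponential, and arrivals are Poisson given their rate process $\lambda$. Except in item 5 below, valuations are smooth and regular in the sense of Assumption~\ref{as:reg}. Let $q(B)$ be the probability of a sale at the price that is optimal for unit cost $B$, and let $\sigma=-q/q'$. We write $\avg{\cdot}$ for a long-run time average. Our results are as follows.
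\begin{enumerate}
\item The optimal revenue is concave in $\lambda$, for every number of servers and every flow of information about demand, if and only if $\sigma$ is concave (Theorem~\ref{thm:concave}).
\item If $\sigma$ is concave, then for every bounded demand path the long-run revenue rates satisfy
\[
\avg{\theta(\lambda)}\ \le\ \begin{array}{c}\text{revenue of pricing}\\ \text{at the current rate}\end{array}\ \le\ \begin{array}{c}\text{optimal revenue with}\\ \text{a perfect forecast}\end{array}\ \le\ \theta(\avg{\lambda}).
\]
Theorem~\ref{thm:bounds} gives a finite horizon version. There is no restriction on $K$, on the load, or on the speed of the fluctuations.
\item If $\sigma$ is concave, valuations are unbounded and demand is periodic and bounded away from zero, then pricing at the current rate earns at least the fraction $e^{\avg{\log\lambda}}/\avg{\lambda}$ of the optimum (Corollary~\ref{cor:ratio}). This exceeds $93\%$ for a sinusoid that swings $50\%$ about its mean.
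\item For concave $\sigma$ and unbounded valuations, the concavity and the long-run bounds also hold for finite queues and processor sharing with convex waiting costs (Theorem~\ref{thm:queue}). These two kinds of systems are proposed for future study in~\cite{KSMP}.
\item For two-point valuations and one server, each outer inequality in item 2 can fail by a factor approaching two (Example~\ref{ex:fail}).
\end{enumerate}

Concavity itself does not propagate through Bellman's equation. We propagate a stronger property: the value is jointly concave in the future demand and in the size of an extra burst of customers arriving now. Arrivals preserve this property for all regular valuations. Departures and new information preserve it when a certain function of two variables is concave, and that happens exactly when $\sigma$ is concave.

\subsection{Related Work}
State dependent pricing with constant demand goes back to Low~\cite{Low} and to Paschalidis and Tsitsiklis~\cite{PT}. The closest work to ours is~\cite{KSMP}, from which we take the model, the auxiliary map $m$ and the stationary equations. It is proved there that $\theta(a)$ increases and $\theta(a)/a$ decreases in $a$. Monotonicity of optimal policies in the system parameters is studied in~\cite{COK}. Guarantees for static prices and for two prices under constant demand are given in~\cite{BES,ES,BMZ}.

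Yoon and Lewis~\cite{YL} treat pricing in a queue with periodic rates. They prove that optimal prices increase with congestion, propose a pointwise stationary approximation of the optimal policy, and test it numerically. The approximation was introduced for uncontrolled queues by Green and Kolesar~\cite{GK}. Theorem~\ref{thm:bounds} gives a performance guarantee for such a policy. Other policies for reusable resources with nonstationary demand, such as those in~\cite{LJ,RST}, apply to much more general models. They are computed from a forecast of the whole horizon, and their guarantees are constant factors or hold for large capacity. Our lower bound needs no forecast, and our two bounds coincide for constant demand at every $K$. The usual fluid upper bound is not exact in this sense. For smooth valuations and scarce capacity it exceeds $\theta$ by an amount of order at least $K^{1/3}$~\cite{BMZ}.

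For uncontrolled queues, Ross~\cite{Ross} conjectured that a fluctuating arrival rate increases delay and loss. Rolski~\cite{R81,R86} proved, for the delay at a single server, the counterparts of both bounds in item 2. Heyman~\cite{Heyman} showed that the statement for losses can fail with general service times. Svoronos and Green~\cite{SG} proved a convexity result for the loss at one exponential server. Harel~\cite{Harel} showed that the stationary Erlang throughput is jointly concave in the arrival and service rates. In these works no price is reoptimized as demand changes. For goods that are not reused and deterministic demand, concavity of the optimal revenue in the length of the season is due to Gallego and van Ryzin~\cite{GvR}. That is the simplest case of Lemma~\ref{lem:arr} below. Our proof of the lower bound compares a solution with all stationary solutions at once, an idea borrowed from Kru\v{z}kov's theory of conservation laws~\cite{Kr}.

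\emph{Notation:} We write $\cX=\{0,\dots,K\}$, $\cX'=\{0,\dots,K-1\}$ and $x^\pm=\max(\pm x,0)$. For $v\in\R^{\cX}$ and $k\in\cX'$ we put
\[
\Delta_k(v)\triangleq v_k-v_{k+1},\qquad \delta_k(v)\triangleq\Delta_{k+1}(v)-\Delta_k(v),
\]
with the conventions $\Delta_K=\delta_{K-1}=\infty$. Terms multiplied by $\mu_0=0$ are absent. Table~\ref{tab:sym} collects the main symbols.

\begin{table}[h]
\centering
\begin{tabular}{|c|l|}
\hline
Symbol & Meaning\\ \hline
$\lambda(t)$, $a$ & arrival rate at time $t$, constant arrival rate\\
$\mu_k$ & total service rate with $k$ jobs present\\
$r(z)$ & mean revenue from a customer who accepts with probability $z$\\
$m(B)$, $q(B)$ & optimal profit and acceptance probability at unit cost $B$\\
$J_k(\lambda)$ & optimal revenue over $[0,T]$, starting with $k$ jobs\\
$\theta(a)$, $\Delta^*_k(a)$ & optimal revenue rate and opportunity costs at constant rate $a$\\
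$\Rps(\lambda)$ & revenue of pricing at the current rate, starting empty\\ \hline
\end{tabular}
\caption{Main symbols}\label{tab:sym}
\end{table}

\section{System Model}
The farm has $K$ servers and no waiting room. Let $X(t)\in\cX$ be the number of jobs in service. With $k$ jobs present, completions occur at rate $\mu_k$. The \emph{loss system}, with independent exponential service times of rate $\mu$, has $\mu_k=k\mu$. With Section~\ref{sec:queue} in mind, we allow any rates such that
\begin{equation}\label{eq:rates}
0=\mu_0<\mu_1\le\dots\le\mu_K,\qquad \gamma_k\triangleq\mu_{k+1}-\mu_k\ \text{ is nonincreasing in }k.
\end{equation}
We put $\tau\triangleq K/\mu_K$. In the loss system this is the mean service time.

Customers have independent valuations with distribution $G$ on $\R_+$ and tail $\oG$. A customer joins and pays the posted price if $X<K$ and the price does not exceed the valuation. Otherwise the customer is lost. We describe a price by its acceptance probability $z\in[0,1]$. The mean revenue from one offer is then $r(z)\triangleq z\,\oG^{-1}(z)$, with $r(0)=0$.

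\begin{assum}[Smooth regular valuations]\label{as:reg}
The distribution $G$ is continuous and its support is an interval. The function $r$ is continuous on $[0,1]$ and has a unique maximizer $z^*\in(0,1)$. It is three times continuously differentiable, with $r''<0$, on an open interval containing $(0,z^*]$.
\end{assum}

This assumption is in force throughout, except in Example~\ref{ex:fail}.

An \emph{environment} is a probability space with a filtration $(\cF_t)$ that satisfies the usual conditions. Here $\cF_t$ is what the provider knows about demand at time $t$. A \emph{demand process} is a bounded, nonnegative, progressively measurable process $\lambda$ on $[0,T]$. Given the environment, customers arrive as a Poisson process of rate $\lambda(t)$. Formally, arrivals and completions are obtained by thinning Poisson random measures that are independent of the environment. A policy chooses the price predictably from $(\cF_t)$ and the history of the farm. This covers deterministic demand paths, Markov modulated demand with an observed state, and forecasts of any quality. A perfect forecast is the case $\cF_0=\cF_T$.

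Let $J_k(\lambda)$ be the largest expected revenue over $[0,T]$ when $X(0)=k$. If $J_k$ is concave, then replacing $\lambda$ by $\lambda+h$ or $\lambda-h$ on the toss of a fair coin cannot raise the revenue, even if the toss is announced in advance.

\begin{problem}
Find the valuation distributions for which $J_0$ is concave in every environment.
\end{problem}

\emph{Pricing at the current rate} is the policy that posts, at time $t$, the price that would be optimal in the long run if the arrival rate were frozen at $\lambda(t)$. Let $\Rps(\lambda)$ be its expected revenue over $[0,T]$ when $X(0)=0$.

\begin{problem}
Bound $\Rps(\lambda)$ from below and $J_0(\lambda)$ from above, using only the solution for constant demand.
\end{problem}

\section{Computation of Revenue}
\subsection{Auxiliary maps}
Following~\cite{KSMP}, we define
\[
m(B)\triangleq\max_{z\in[0,1]}\big(r(z)-Bz\big),\quad B\in\R,\qquad m(\infty)\triangleq0.
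\]
Let $\oB\triangleq r'(0+)\in(0,\infty]$, which is the upper end of the support of $G$. The map $m$ is convex and $1$-Lipschitz. It decreases strictly to zero on $(-\infty,\oB)$ and vanishes from $\oB$ on. For $B\in[0,\oB)$ the maximizer $q(B)\in(0,z^*]$ is unique and solves $r'(q(B))=B$. We put
\[
\sigma(B)\triangleq-\frac{q(B)}{q'(B)}=-q(B)\,r''(q(B)),\qquad B\in[0,\oB).
\]
The map $\sigma$ is positive and continuously differentiable, and
\begin{equation}\label{eq:ids}
m'=-q,\qquad m''=q/\sigma,\qquad (q\sigma)'=(\sigma'-1)\,q.
\end{equation}
It is constant for exponential valuations and affine for generalized Pareto valuations; see Appendix~\ref{app:ex}. Finally, we define
\begin{equation}\label{eq:Gamma}
\Gamma(x,d)\triangleq\frac{m(x)-m(x+d)}{q(x)},\qquad x\in[0,\oB),\ d\in[0,\infty],
\end{equation}
and $g(x,y)\triangleq\Gamma(x,y-x)$. Note that $\Gamma(x,0)=0$ and that $\Gamma$ is nondecreasing in $d$.

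\begin{lem}\label{lem:Gamma}
The following statements hold.
\begin{enumerate}[(a)]
\item For $0\le x<y<\oB$ we have $g_{yy}<0$, and the Hessian determinant of $g$ has the sign of
\[
\int_x^y\big(\sigma'(x)-\sigma'(u)\big)q(u)\,du.
\]
\item If $\sigma$ is concave, then $\Gamma$ is concave on $[0,\oB)\times\R_+$, and $\Gamma(\cdot,\infty)$ is concave.
\end{enumerate}
\end{lem}
\begin{proof}
\begin{enumerate}[(a)]
\item Put $\rho=q(y)/q(x)$. By Eq.~\eqref{eq:ids}, $g_x=-1+g/\sigma(x)$ and $g_y=\rho$. Hence
\[
g_{xx}=-\frac{\sigma(x)+(\sigma'(x)-1)g}{\sigma(x)^2},\qquad g_{xy}=\frac{\rho}{\sigma(x)},\qquad g_{yy}=-\frac{\rho}{\sigma(y)}.
\]
The determinant equals
\[
\frac{\rho}{\sigma(x)^2\sigma(y)}\Big[\sigma(x)+(\sigma'(x)-1)g-\rho\sigma(y)\Big].
\]
We have $q(x)g=\int_x^yq$ and $q(y)\sigma(y)-q(x)\sigma(x)=\int_x^y(\sigma'-1)q$. So $q(x)$ times the bracket is the stated integral.
\item By part (a), $g$ is concave on $\{0\le x\le y<\oB\}$. If $\oB<\infty$, this extends to $y=\oB$ by continuity. It then extends to all $y\ge x$, since $g(x,y)=g(x,\min(y,\oB))$ and $g$ is nondecreasing in $y$. The last claim follows by letting $d\to\infty$.\qedhere
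\end{enumerate}
\end{proof}

\subsection{Bellman's equation}
Arrivals and departures act on a vector of values $v\in\R^\cX$ through
\[
M(v)_k\triangleq m(\Delta_k(v)),\qquad (Dv)_k\triangleq\mu_k(v_{k-1}-v_k),\qquad k\in\cX.
\]
Thus $M(v)_K=0$. Let $\Phi_s$ be the flow of the differential equation $\dot v=M(v)$. Then $\Phi_sv$ is the value just before an instantaneous burst of a Poisson number of customers with mean $s$, if $v$ is the value just after it. Similarly, $e^{tD}v$ is the value before a period of length $t$ with no arrivals. We work in the convex set
\[
\cC\triangleq\{v\in\R^\cX:\ 0\le\Delta_0(v)\le\dots\le\Delta_{K-1}(v)<\oB\}.
\]

\begin{lem}\label{lem:flows}
Let $v\in\cC$.
\begin{enumerate}[(a)]
\item For all $s\ge0$ we have $\Phi_sv\in\cC$, and each $\Delta_k(\Phi_sv)$ is nondecreasing in $s$.
\item Let $Z$ be the pure death process with rates $\mu_k$. For $Z_0<K$ put $Y=\exp(-\int_0^t\gamma_{Z_s}ds)$. Then $w=e^{tD}v$ belongs to $\cC$, and
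\begin{equation}\label{eq:FK}
w_k=\E_k[v_{Z_t}],\qquad \Delta_k(w)=\E_k[Y\Delta_{Z_t}(v)],\qquad \delta_k(w)\ge\E_k[Y^2\delta_{Z_t}(v)],
\end{equation}
for $k\le K$, $k\le K-1$ and $k\le K-2$ respectively.
\end{enumerate}
\end{lem}
\begin{proof}
\begin{enumerate}[(a)]
\item Along the flow, $\dot\Delta_k=m(\Delta_k)-m(\Delta_{k+1})$. The top coordinate solves $\dot x=m(x)$, so it increases and stays below $\oB$. Suppose $\Delta_{k+1}$ is nondecreasing in $s$. Then it is a supersolution of the equation $\dot x=m(x)-m(\Delta_{k+1})$ solved by $\Delta_k$. Hence $\Delta_k\le\Delta_{k+1}$ for all $s$, and so $\dot\Delta_k\ge0$. Downward induction completes the proof.
\item Along the flow of $D$, direct subtraction gives
\begin{equation}\label{eq:deathode}
\dot\Delta_k=(D\Delta)_k-\gamma_k\Delta_k,\qquad \dot\delta_k=(D\delta)_k-2\gamma_k\delta_k+(\gamma_k-\gamma_{k+1})\Delta_{k+1}.
\end{equation}
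Since $D$ generates $Z$, the Feynman--Kac formula gives the two equalities in Eq.~\eqref{eq:FK}. In particular $0\le\Delta_k\le\Delta_{K-1}(v)$ along the flow. The last term in Eq.~\eqref{eq:deathode} is then nonnegative by Eq.~\eqref{eq:rates}. This gives the inequality, and $w\in\cC$.\qedhere
\end{enumerate}
\end{proof}

The next lemma builds the optimal revenue from these two flows and conditional expectations.

\begin{lem}\label{lem:bellman}
Let $\lambda$ be a demand process.
\begin{enumerate}[(a)]
\item There is a unique bounded adapted c\`adl\`ag solution of
\begin{equation}\label{eq:bellman}
v(t)=\E\Big[\int_t^T\big(\lambda(s)M(v(s))+Dv(s)\big)ds\,\Big|\,\cF_t\Big],
\end{equation}
and $J_k(\lambda)=\E\,v_k(0)$.
\item Let $h=T/n$, $t_j=jh$ and $\Lambda_j=\int_{t_j}^{t_{j+1}}\lambda(s)ds$. Define
\begin{equation}\label{eq:scheme}
U^n=0,\qquad U^j=\E\big[e^{hD}\Phi_{\Lambda_j}U^{j+1}\,\big|\,\cF_{t_j}\big].
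\end{equation}
All $U^j$ lie in a compact convex subset of $\cC$ that depends on $\lambda$ only through an upper bound for $\|\lambda\|_\infty$. Moreover, $\E\,U^0_k\to J_k(\lambda)$ as $n\to\infty$. In particular $J_k\le J_0$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:bellman}.
\end{proof}

\subsection{Constant demand}
At a constant rate $a\ge0$, the optimal revenue rate $\theta(a)$ and the opportunity costs $\Delta^*_k(a)$ solve the equations of~\cite{KSMP},
\begin{equation}\label{eq:stat}
\theta=a\,m(\Delta^*_k)+\mu_k\Delta^*_{k-1},\qquad k\in\cX,
\end{equation}
where $\Delta_K^*=\infty$. The optimal admission rate in state $k\in\cX'$ is $\nu_k(a)\triangleq a\,q(\Delta^*_k(a))$, and $\nu_K\triangleq0$. Put $\beta_k\triangleq m(\Delta^*_k)-m(\Delta^*_{k+1})$. Subtracting consecutive equations gives
\begin{equation}\label{eq:statdiff}
a\beta_k=\mu_k(\Delta^*_k-\Delta^*_{k-1})+\gamma_k\Delta^*_k,\qquad k\in\cX'.
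\end{equation}
The linearization of this system involves the $K\times K$ matrix $L=L(a)$ defined by
\[
(Lw)_k\triangleq\mu_kw_{k-1}-(\nu_k+\mu_{k+1})w_k+\nu_{k+1}w_{k+1},\qquad k\in\cX'.
\]

\begin{lem}\label{lem:stat}
For each $a\ge0$, Eq.~\eqref{eq:stat} has a unique solution, and $0\le\Delta^*_0\le\dots\le\Delta^*_{K-1}<\oB$. The solution vanishes at $a=0$ and is twice continuously differentiable in $a$. The matrix $-L$ has an entrywise nonnegative inverse, and $\xi\triangleq d\Delta^*/da$ satisfies
\begin{equation}\label{eq:xi}
-L\xi=\beta\ge0.
\end{equation}
In particular $\xi\ge0$, and $\theta=\mu_K\Delta^*_{K-1}$ is nondecreasing.
\end{lem}
\begin{proof}
See Appendix~\ref{app:stat}.
\end{proof}

\section{Concavity of the Optimal Revenue}
\begin{thm}\label{thm:concave}
Let Assumption~\ref{as:reg} hold, and fix $\mu,T>0$. The following are equivalent.
\begin{enumerate}[(a)]
\item The map $\sigma$ is concave on $[0,\oB)$.
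\item For every $K$ and every environment, the optimal revenue $J_0$ of the $K$ server loss system is concave on the set of demand processes.
\end{enumerate}
When (a) holds, $J_k$ is concave for every initial state $k$ and all service rates satisfying Eq.~\eqref{eq:rates}.
\end{thm}

\subsection{Sufficiency}
We follow the value vector along a segment of demand processes, indexed by $\varepsilon\in[0,1]$. In this subsection, primes on value vectors denote derivatives in $\varepsilon$. We write $\Gamma_k(v)\triangleq\Gamma(\Delta_k(v),\delta_k(v))$.

\begin{defn}
A twice continuously differentiable curve $v:[0,1]\to\cC$ is \emph{$\Gamma$-concave} if $v_K''\le0$ and
\begin{equation}\label{eq:Gconc}
v_k''+2\eta\,\Delta_k(v')\le\eta^2\,\Gamma_k(v)\qquad\text{for all }k\in\cX',\ \eta\in\R.
\end{equation}
\end{defn}

Taking $\eta=0$ shows that every coordinate of a $\Gamma$-concave curve is concave. We show that each step in Eq.~\eqref{eq:scheme} preserves the property.

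\begin{lem}[Arrivals]\label{lem:arr}
If $v$ is $\Gamma$-concave and $\Lambda:[0,1]\to\R_+$ is affine, then $\varepsilon\mapsto\Phi_{\Lambda(\varepsilon)}v(\varepsilon)$ is $\Gamma$-concave.
\end{lem}
\begin{proof}
Let $w(s,\varepsilon)=\Phi_sv(\varepsilon)$, and let $H_k$ be the Hessian of $w_k$ in $(s,\varepsilon)$. For $k\in\cX'$ write $\Delta_k=\Delta_k(w)$, $q_k=q(\Delta_k)>0$ and $\sigma_k=\sigma(\Delta_k)$. From $\partial_sw_k=m(\Delta_k)$ and $\partial_s\Delta_k=q_k\Gamma_k(w)$ we get
\[
H_k=\begin{pmatrix}-q_k^2\,\Gamma_k(w)&-q_k\Delta_k(w')\\ -q_k\Delta_k(w')&w_k''\end{pmatrix},\qquad H_K=\begin{pmatrix}0&0\\0&v_K''\end{pmatrix}.
\]
Evaluate the quadratic form $H_k$ at $(-\eta/q_k,1)$. This shows that a curve is $\Gamma$-concave exactly when all its matrices $H_k$ are negative semidefinite at $s=0$.

We claim that they remain so for all $s\ge0$. Taking the Hessian of $\partial_sw_k=m(\Delta_k)$ gives
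\[
\partial_sH_k=q_k(H_{k+1}-H_k)+\frac{q_k}{\sigma_k}\nabla\Delta_k\nabla\Delta_k^\top.
\]
The last term is the gain from reoptimizing the price, and it has the wrong sign. However, with $e=(1,0)^\top$, the gradient of the same equation reads $H_ke=-q_k\nabla\Delta_k$. Therefore
\[
\partial_sH_k=A_kH_k+H_kA_k^\top+q_kH_{k+1},\qquad A_k\triangleq-\frac{q_k}{2}I-\frac{1}{2\sigma_k}\nabla\Delta_k\,e^\top.
\]
Let $\Psi(s,u)$ be the fundamental matrix of the linear equation $\dot y=A_k(s)y$. Then
\[
H_k(s)=\Psi(s,0)H_k(0)\Psi(s,0)^\top+\int_0^sq_k(u)\,\Psi(s,u)H_{k+1}(u)\Psi(s,u)^\top du.
\]
The claim follows by downward induction from $k=K$.

Thus each $w_k$ is concave on $\R_+\times[0,1]$. So is each coordinate of $\Phi_s\Phi_{\Lambda(\varepsilon)}v(\varepsilon)=w(s+\Lambda(\varepsilon),\varepsilon)$. The criterion in the first paragraph now gives the result.
\end{proof}

\begin{lem}[Departures]\label{lem:dep}
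If $\sigma$ is concave and $v$ is $\Gamma$-concave, then $w=e^{tD}v$ is $\Gamma$-concave.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:Gamma}, $\Gamma$ is concave. It vanishes at $(0,0)$ and at $(x,0)$, so for $y\in[0,1]$,
\[
\Gamma(yx,y^2d)\ge y\,\Gamma(x,yd)\ge y^2\,\Gamma(x,d).
\]
Together with Eq.~\eqref{eq:FK}, monotonicity in $d$ and Jensen's inequality, this gives
\begin{equation}\label{eq:Gdep}
\Gamma_k(w)\ge\Gamma\big(\E_k[Y\Delta_{Z_t}(v)],\,\E_k[Y^2\delta_{Z_t}(v)]\big)\ge\E_k[Y^2\,\Gamma_{Z_t}(v)],\qquad k\in\cX'.
\end{equation}
For $k=K-1$, replace $\delta_{K-1}(v)=\infty$ by a finite number and let it grow. Now apply Eq.~\eqref{eq:Gconc} in state $Z_t$, with $\eta Y$ in place of $\eta$. We obtain
\[
w_k''+2\eta\Delta_k(w')=\E_k\big[v''_{Z_t}+2\eta Y\Delta_{Z_t}(v')\big]\le\eta^2\,\E_k[Y^2\Gamma_{Z_t}(v)]\le\eta^2\,\Gamma_k(w).
\]
Finally, $w_K''=\E_K[v''_{Z_t}]\le0$.
\end{proof}

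\begin{proof}[Proof of Theorem~\ref{thm:concave}, sufficiency of (a)]
Take demand processes $\lambda^0,\lambda^1$, and apply Eq.~\eqref{eq:scheme} to $\lambda^\varepsilon=(1-\varepsilon)\lambda^0+\varepsilon\lambda^1$. The masses $\Lambda_j$ are affine in $\varepsilon$. The curves $U^j(\cdot)$ take values in a compact subset of $\cC$, where $M$ has bounded first and second derivatives. So they are bounded random elements of $C^2([0,1];\R^\cX)$, and conditional expectation commutes with differentiation in $\varepsilon$.

The curve $U^n=0$ is $\Gamma$-concave. If $U^{j+1}$ is $\Gamma$-concave almost surely, then so is $e^{hD}\Phi_{\Lambda_j}U^{j+1}$, by Lemmas~\ref{lem:arr} and~\ref{lem:dep}. The left side of Eq.~\eqref{eq:Gconc} is linear in the curve, and the right side is concave in it by Lemma~\ref{lem:Gamma}. Hence the conditional Jensen inequality shows that $U^j$ is $\Gamma$-concave. By induction, $\E\,U^0_k$ is concave in $\varepsilon$. So is its limit $J_k(\lambda^\varepsilon)$.
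\end{proof}

\subsection{Necessity}
We first show that any failure of concavity of $\sigma$ is visible at values that actually occur.

\begin{lem}\label{lem:reach}
Suppose $\sigma$ is not concave. Then there are $K\ge2$ and nonnegative random variables $S_1,S_2$, each taking finitely many values, such that $v^i=\E[\Phi_{S_i}0]$ satisfy
\[
\Gamma_0\big(\tfrac12v^1+\tfrac12v^2\big)<\tfrac12\Gamma_0(v^1)+\tfrac12\Gamma_0(v^2).
\]
\end{lem}
\begin{proof}
Choose $0<b_0<b<\oB$ with $\sigma'(b_0)<\sigma'(b)$, and let $x$ be the last minimizer of $\sigma'$ on $[b_0,b]$. Then $\sigma'>\sigma'(x)$ on $(x,b]$. By Lemma~\ref{lem:Gamma}(a), the open set $O$ on which the Hessian of $g$ is indefinite contains $\{x\}\times(x,b]$.

Write $(\Phi_s0)_k=f_{K-k}(s)$. Here $f_n(s)$ is the optimal revenue from $n$ units that are not reused, when the mean number of customers is $s$. It does not depend on $K$. Put $d_n=f_n-f_{n-1}$. Then
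\[
\dot d_1=m(d_1),\qquad \dot d_n=m(d_n)-m(d_{n-1})\le d_{n-1}-d_n\quad(n\ge2),\qquad d_n(0)=0.
\]
Suppose $\dot d_{n-1}>0$ for $s>0$, as is true for $n=2$. Then $u=d_{n-1}-d_n$ satisfies $\dot u>-u$, so $u>0$ and $\dot d_n>0$ for $s>0$. By induction, $0<d_n(s)<d_{n-1}(s)$ for all $s>0$. Also $d_n(s)\le s\,d_{n-1}(s)$. The ratio $d_n/d_{n-1}$ is therefore positive and tends to zero as $s\downarrow0$. So the curve
\[
\ell_n=\{(d_n(s),d_{n-1}(s)):s\ge0\},
\]
which starts at the origin, is not contained in a line.

Next we show that $\ell_n$ meets $O$ for large $n$. If $n/s\to z\in(0,z^*)$ as $n\to\infty$, then $f_n(s)/s\to r(z)$, as in~\cite{GvR}. Indeed, $f_n(s)\le nB+s\,m(B)$ with $B=r'(z)$ gives the upper bound. The fixed acceptance probability $z$ and the law of large numbers give the lower bound. Since $f_n(s)$ is concave in $n$ and $r$ is differentiable, both $d_n(s)$ and $d_{n-1}(s)$ tend to $r'(z)$. Take $0<x_1<x<x_2<b$ and $s_i=n/q(x_i)$. For large $n$,
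\[
d_n(s_1)<x<d_n(s_2)<d_{n-1}(s_2)<b.
\]
Hence some $s\in(s_1,s_2)$ has $d_n(s)=x$ and $x<d_{n-1}(s)<b$.

Fix such an $n$ and let $K=n$, so that $\ell_n$ is the curve $(\Delta_0,\Delta_1)(\Phi_s0)$. Its convex hull has nonempty interior, and this interior is dense in the hull. So some interior point lies in $O$. Moving from it along a direction in which the Hessian of $g$ is positive, we find two points of the hull that violate midpoint concavity of $g$. Each is a finite convex combination of points of $\ell_n$. These combinations define $S_1$ and $S_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:concave}, necessity of (a)]
Suppose that (b) holds and $\sigma$ is not concave. Take $K$, $S_i$ and $v^i$ from Lemma~\ref{lem:reach}, and let $0<h\le T/3$. Consider the environment that reveals a fair coin $i\in\{1,2\}$ at time $h$, and the value of $S_i$ at time $2h$. For $(s_0,s_1,s_2)\in\R_+^3$, let the arrival rate be $s_0/h$ on $[0,h)$, $s_i/h$ on $[h,2h)$, $S_i/h$ on $[2h,3h)$, and zero afterwards.

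This demand process is affine in $(s_0,s_1,s_2)$, so $J_0$ is concave in these variables. As $h\to0$, the term $Dv$ contributes $O(h)$ to Eq.~\eqref{eq:bellman}. Hence $J_0$ converges to
\[
F(s_0,s_1,s_2)=\Big[\Phi_{s_0}\big(\tfrac12\Phi_{s_1}v^1+\tfrac12\Phi_{s_2}v^2\big)\Big]_0.
\]
Thus $F$ is concave. It is twice continuously differentiable up to the boundary, so its Hessian at the origin is negative semidefinite.

Put $v^0=\frac12(v^1+v^2)$, and write $q^i=q(\Delta_0(v^i))$ and $\Gamma^i=\Gamma_0(v^i)$ for $i=0,1,2$. At the origin, for $i=1,2$,
\[
F_{00}=-(q^0)^2\Gamma^0,\qquad F_{0i}=-\tfrac12q^0q^i\Gamma^i,\qquad F_{ii}=-\tfrac12(q^i)^2\Gamma^i,\qquad F_{12}=0.
\]
The quadratic form at $(-1/q^0,1/q^1,1/q^2)$ equals $\frac12(\Gamma^1+\Gamma^2)-\Gamma^0$. This is positive by Lemma~\ref{lem:reach}, which is a contradiction.
\end{proof}

\begin{rem}
Neither direction uses $\mu_1>0$. With all service rates equal to zero, Theorem~\ref{thm:concave} gives the same characterization for the model of Gallego and van Ryzin~\cite{GvR} with a random arrival rate.
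\end{rem}

\section{Pricing at the Current Rate}
\begin{thm}\label{thm:bounds}
Let Assumption~\ref{as:reg} hold and let $\sigma$ be concave. For every bounded measurable path $\lambda:[0,T]\to\R_+$, with mean $\bar\lambda=\frac1T\int_0^T\lambda(t)dt$,
\begin{equation}\label{eq:bounds}
\int_0^T\theta(\lambda(t))\,dt\ \le\ \Rps(\lambda)\ \le\ J_0(\lambda)\ \le\ \big(\sqrt T+\sqrt\tau\big)^2\,\theta(\bar\lambda).
\end{equation}
\end{thm}

The middle inequality holds by definition. We prove the other two in turn.

\subsection{The lower bound}
Higher demand raises every stationary price, since $\xi\ge0$. The next lemma shows that prices never rise enough to reduce sales.

\begin{lem}\label{lem:sales}
If $\sigma$ is concave, then $\nu_k(a)$ is nondecreasing in $a$ for every $k$.
\end{lem}
\begin{proof}
Write $q_k,\sigma_k,\sigma'_k$ for the values of $q,\sigma,\sigma'$ at $\Delta^*_k$. Let $\boldsymbol\sigma=(\sigma_k)_{k\in\cX'}$ and $q_K\sigma_K=0$. Then
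\[
(-L\boldsymbol\sigma)_k=a\,(q_k\sigma_k-q_{k+1}\sigma_{k+1})+\mu_k(\sigma_k-\sigma_{k-1})+\gamma_k\sigma_k.
\]
For $\Delta^*_k\le y<\oB$, Eq.~\eqref{eq:ids} and the concavity of $\sigma$ give
\[
q_k\sigma_k-q(y)\sigma(y)=\int_{\Delta^*_k}^y(1-\sigma')q\ \ge\ (1-\sigma_k')\big(m(\Delta^*_k)-m(y)\big).
\]
Take $y=\Delta^*_{k+1}$, or let $y\uparrow\oB$ if $k=K-1$. This gives $q_k\sigma_k-q_{k+1}\sigma_{k+1}\ge(1-\sigma'_k)\beta_k$. Concavity and $\sigma(0)>0$ also give $\sigma_k-\sigma_{k-1}\ge\sigma'_k(\Delta^*_k-\Delta^*_{k-1})$ and $\sigma_k\ge\sigma'_k\Delta^*_k$. By Eq.~\eqref{eq:statdiff},
\begin{equation}\label{eq:super}
(-L\boldsymbol\sigma)_k\ge(1-\sigma'_k)\,a\beta_k+\sigma'_k\big[\mu_k(\Delta^*_k-\Delta^*_{k-1})+\gamma_k\Delta^*_k\big]=a\beta_k.
\end{equation}
Since $(-L)^{-1}\ge0$, Eq.~\eqref{eq:xi} yields $\sigma_k\ge a\xi_k$. Hence $d\nu_k/da=q_k(1-a\xi_k/\sigma_k)\ge0$.
\end{proof}

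\begin{proof}[Proof of the lower bound in Eq.~\eqref{eq:bounds}]
Under pricing at the current rate, let $p_k(t)=\P(X(t)=k)$ and $P_k(t)=\P(X(t)>k)$. Then
\[
\dot P_k=\nu_k(\lambda(t))\,p_k-\mu_{k+1}p_{k+1},\qquad k\in\cX'.
\]
By Eq.~\eqref{eq:stat}, the revenue rate in state $k$ is $\theta+\nu_k\Delta^*_k-\mu_k\Delta^*_{k-1}$, evaluated at $\lambda(t)$. The middle term is absent for $k=K$. Averaging over $k$, and using $\Delta^*_k(\lambda)=\int_0^\lambda\xi_k(a)da$, we get
\begin{equation}\label{eq:layer}
\Rps(\lambda)-\int_0^T\theta(\lambda(t))dt=\int_0^T\Delta^*(\lambda(t))\cdot\dot P(t)\,dt=\int_0^{\|\lambda\|_\infty}\!\!\int_0^T\mathbf 1_{\{\lambda(t)>a\}}\,\xi(a)\cdot\dot P(t)\,dt\,da.
\end{equation}
We show that the inner integral is nonnegative for each $a>0$.

Let $P^*$ be the vector of stationary tail probabilities under the admission rates $\nu(a)$, and let $u(t)=P(t)-P^*$. Substituting $p_k=P_{k-1}-P_k$, with $P_{-1}=1$ and $P_K=0$, gives
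\[
\dot u=L(a)^\top u+\zeta,\qquad \zeta_k(t)=\big(\nu_k(\lambda(t))-\nu_k(a)\big)\,p_k(t).
\]
By Lemma~\ref{lem:sales}, $\zeta\ge0$ when $\lambda(t)>a$, and $\zeta\le0$ otherwise. Define the absolutely continuous functions $E^\pm(t)=\sum_k\xi_k(a)\,u_k^\pm(t)\ge0$.

The off-diagonal entries of $L$ are nonnegative. So at almost every time when $\zeta\le0$ we have $\frac{d}{dt}u_k^+\le(L^\top u^+)_k$ for all $k$. At such times Eq.~\eqref{eq:xi} gives
\[
\dot E^+\le(L\xi)\cdot u^+=-\beta\cdot u^+\le0.
\]
In the same way, $\dot E^-\le0$ at almost every time when $\zeta\ge0$. Since $\xi\cdot\dot P=\dot E^+-\dot E^-$, the two cases together give
\[
\mathbf 1_{\{\lambda(t)>a\}}\,\xi(a)\cdot\dot P(t)\ge\dot E^+(t)\qquad\text{for almost all }t.
\]
The farm starts empty, so $u(0)\le0$ and $E^+(0)=0$. The inner integral in Eq.~\eqref{eq:layer} is therefore at least $E^+(T)\ge0$.
\end{proof}

\subsection{The upper bound}
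\begin{proof}[Proof of the upper bound in Eq.~\eqref{eq:bounds}]
Fix $W>0$, and write $J^W_k$ for the optimal revenue on the horizon $W$. Extend $\lambda$ by zero outside $[0,T]$. For $s\in[-W,T]$, let $\lambda^s$ be the path $\lambda(s+\cdot)$ on $[0,W]$. Since $J^W_k\le J^W_0$, any policy earns at most $J^W_0(\lambda^s)$ in expectation during $[s,s+W]$. Integrating over $s$ gives
\[
W J_0(\lambda)\le\int_{-W}^TJ^W_0(\lambda^s)\,ds.
\]
The average of the paths $\lambda^s$ over $s\in[-W,T]$ is the constant $b=T\bar\lambda/(T+W)$. The functional $J^W_0$ is concave by Theorem~\ref{thm:concave}. On uniformly bounded paths it is Lipschitz in $L^1$, by Eq.~\eqref{eq:bellman} and Gronwall's inequality. The map $s\mapsto\lambda^s$ is continuous in $L^1$. Jensen's inequality therefore applies, and
\[
WJ_0(\lambda)\le(T+W)\,J^W_0(b).
\]

At the constant rate $b$, the function $v_k(t)=(W-t)\theta(b)+\sum_{j=k}^{K-1}\Delta^*_j(b)$ solves $-\dot v=bM(v)+Dv$ with $v(W)\ge0$. The verification argument of Lemma~\ref{lem:bellman}(a) gives $J_0^W(b)\le v_0(0)$. Since $\Delta^*_j\le\Delta^*_{K-1}=\theta/\mu_K$, we have $v_0(0)\le(W+\tau)\theta(b)$. As $\theta(b)\le\theta(\bar\lambda)$, we obtain
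\[
J_0(\lambda)\le\frac{(T+W)(W+\tau)}{W}\,\theta(\bar\lambda).
\]
The choice $W=\sqrt{T\tau}$ completes the proof.
\end{proof}

\subsection{Consequences}
\begin{cor}\label{cor:theta}
If $\sigma$ is concave, then $\theta$ is concave. In the loss system it is jointly concave in the arrival rate and the service rate.
\end{cor}
\begin{proof}
By Eq.~\eqref{eq:bounds}, $\theta(a)=\lim_{T\to\infty}J_0(a)/T$, a limit of concave functions. A change of time scale gives $\theta(a,\mu)=\mu\,\theta(a/\mu,1)$, which is then jointly concave.
\end{proof}

\begin{rem}
For random demand, apply Eq.~\eqref{eq:bounds} conditionally on the environment. Let $\lambda$ be stationary and bounded, and let $\sigma$ be concave. Pricing at the current rate then earns at least $\E\,\theta(\lambda(0))$ per unit time. By Corollary~\ref{cor:theta}, no policy earns more than $\theta(\E\lambda(0))$ in the long run, whatever it knows about future arrival rates.
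\end{rem}

The value of a forecast is thus at most the Jensen gap of $\theta$. This gap can be bounded without reference to $K$ or to the service rates.

\begin{cor}\label{cor:ratio}
Let $\sigma$ be concave. Let the path $\lambda$ be periodic, bounded and bounded away from zero, and put $\alpha=\liminf_{T\to\infty}\Rps(\lambda)/J_0(\lambda)$. Then the following hold.
\begin{enumerate}[(a)]
\item In all cases, $\alpha\ge\avg{\min(1,\lambda/\avg\lambda)}$.
\item If valuations are unbounded, as in the exponential case, then $\alpha\ge e^{\avg{\log\lambda}}/\avg\lambda$.
\item If $\sigma'\ge-1$, as for uniform valuations on $[0,b]$, then $\alpha\ge1/(\avg\lambda\avg{1/\lambda})$.
\end{enumerate}
\end{cor}
\begin{proof}
Theorem~\ref{thm:bounds} gives $\alpha\ge\avg{\theta(\lambda)}/\theta(\avg\lambda)$. Since $\theta$ is concave and nondecreasing with $\theta(0)=0$,
\begin{equation}\label{eq:chord}
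\theta(a)\ge\min(1,a/\avg\lambda)\,\theta(\avg\lambda).
\end{equation}
This proves (a).

Suppose $\sigma'\ge-\kappa$, where $\kappa\in\{0,1\}$. In (b) we may take $\kappa=0$, because a positive concave function on $\R_+$ is nondecreasing. As $y\uparrow\oB$ we have $q(y)\to0$ and $yq(y)\le r(q(y))\to0$. Since $\sigma$ grows at most linearly, $q(y)\sigma(y)\to0$. Integrating Eq.~\eqref{eq:ids} up to $\oB$ then gives $q\sigma\le(1+\kappa)m$.

Let $\pi$ be the stationary distribution at rate $a>0$, so that $\pi_k\nu_k=\pi_{k+1}\mu_{k+1}$. Differentiate Eq.~\eqref{eq:stat} once and twice in $a$, and average against $\pi$. In the notation of Lemma~\ref{lem:sales},
\[
\theta'=\sum_{k\in\cX'}\pi_k\,m(\Delta^*_k),\qquad a\theta''=\sum_{k\in\cX'}\pi_kq_k\sigma_k\Big[\Big(\frac{a\xi_k}{\sigma_k}\Big)^2-\frac{2a\xi_k}{\sigma_k}\Big]\ge-\sum_{k\in\cX'}\pi_kq_k\sigma_k.
\]
Hence $a\theta''+(1+\kappa)\theta'\ge0$. This says that $\theta$ is a convex function of $\log a$ if $\kappa=0$, and of $1/a$ if $\kappa=1$. By Jensen's inequality, $\avg{\theta(\lambda)}$ is at least $\theta$ of the geometric mean or of the harmonic mean, respectively. Both means are at most $\avg\lambda$, so Eq.~\eqref{eq:chord} gives (b) and (c).
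\end{proof}

\section{Queues and Processor Sharing}\label{sec:queue}
We now let $K$ be the largest number of jobs the system can hold. The provider pays a waiting cost at rate $c_k$ in state $k$, where $c_0=0$ and $c$ is nondecreasing and convex. This cost can be read as compensation to customers for their delay. A queue with $n$ servers has $\mu_k=\mu\min(k,n)$ and, for instance, $c_k$ proportional to $(k-n)^+$. A processor sharing server with exponential job sizes has $\mu_k=\mu$ for $k\ge1$ and $c_k$ proportional to $k$. In this section $J_k$, $\Rps$ and $\theta$ denote revenue net of waiting costs.

\begin{thm}\label{thm:queue}
Let Assumption~\ref{as:reg} hold, with $\oB=\infty$ and $\sigma$ concave. Then $J_k$ is concave in every environment. For every bounded path $\lambda$ on $\R_+$, with mean $\bar\lambda$ over $[0,T]$,
\[
\int_0^T\theta(\lambda(t))\,dt\le\Rps(\lambda)\le J_0(\lambda)\le T\theta(\bar\lambda)+O(\sqrt T)\qquad\text{as }T\to\infty.
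\]
The map $\theta$ is concave, and Corollary~\ref{cor:ratio} remains true.
\end{thm}
\begin{proof}
We replace $Dv$ by $Dv-c$ throughout, and subtract $c_k$ from the right side of Eq.~\eqref{eq:stat}. Put $\nabla c_k=c_{k+1}-c_k\ge0$. Recall that $\sigma$ is nondecreasing, since $\oB=\infty$. The earlier proofs change in four places.

\emph{Departures.} The two equations in Eq.~\eqref{eq:deathode} gain the nonnegative terms $\nabla c_k$ and $\nabla c_{k+1}-\nabla c_k$. So $\cC$ is still preserved, and the formulas for $\Delta_k(w)$ and $\delta_k(w)$ in Eq.~\eqref{eq:FK} both hold as lower bounds. The formulas for $w''$ and $\Delta_k(w')$ are unchanged, because $c$ does not depend on $\varepsilon$. The representation
\[
\Gamma(x,d)=\int_0^d\exp\Big(-\int_0^u\frac{dy}{\sigma(x+y)}\Big)du
\]
shows that $\Gamma$ is nondecreasing in $x$. Hence Eq.~\eqref{eq:Gdep} and Lemma~\ref{lem:dep} still hold. The iterates in Eq.~\eqref{eq:scheme} remain bounded, which is enough for Lemma~\ref{lem:bellman} when $\oB=\infty$. Concavity of $J_k$ follows as before.

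\emph{Constant demand.} In Lemma~\ref{lem:stat}, only the ordering of the $\Delta^*_k$ and their values at $a=0$ need attention. The flow of $\dot v=aM(v)+Dv-c$ preserves $\cC$, since it is a limit of compositions of the two flows. It induces a flow on the differences $\Delta$. Their sum $S$ satisfies $\dot S\le a\,m(0)+c_K-S/\tau$. So a compact convex set of ordered nonnegative vectors is invariant, and by Brouwer's theorem it contains an equilibrium. This equilibrium is the unique solution of the stationary equations. At $a=0$ we have $\theta=0$ and $\Delta^*_k=c_{k+1}/\mu_{k+1}\ge0$.

\emph{Lower bound.} The bracket in Eq.~\eqref{eq:super} now equals $a\beta_k+\nabla c_k$. Since $\sigma'_k\ge0$, Lemma~\ref{lem:sales} holds. The net revenue rate in state $k$ is still $\theta+\nu_k\Delta^*_k-\mu_k\Delta^*_{k-1}$. The last expression in Eq.~\eqref{eq:layer} gains the term $\Delta^*(0)\cdot P(T)\ge0$, and the rest of the proof is unchanged.

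\emph{Upper bound.} Let the system run on after time $T$ without arrivals. The windows that extend beyond $T$ incur an integrated cost of at most $c_KW^2$ there. Also $\sum_j\Delta^*_j\le\tau(\theta+c_K)$. Therefore
\[
WJ_0(\lambda)\le c_KW^2+(T+W)\big[(W+\tau)\theta(\bar\lambda)+\tau c_K\big],
\]
and we take $W=\sqrt T$. Concavity of $\theta$ and Corollary~\ref{cor:ratio} then follow by the same proofs as before.
\end{proof}

\section{Numerical Illustration}
Consider the demand $\lambda(t)=a(1+A\sin\omega t)$ with $0\le A<1$. Its geometric mean is $a(1+\sqrt{1-A^2})/2$, and its harmonic mean is $a\sqrt{1-A^2}$. Table~\ref{tab:sin} evaluates the guarantees of Corollary~\ref{cor:ratio}, rounded down. They hold for all $K$, $a$, $\mu$ and $\omega$, and the loss is of second order in the amplitude $A$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Relative amplitude $A$ & 0.10 & 0.25 & 0.50 & 0.75\\ \hline
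Exponential valuations & 0.997 & 0.984 & 0.933 & 0.830\\
Uniform valuations on $[0,b]$ & 0.994 & 0.968 & 0.866 & 0.661\\ \hline
\end{tabular}
\caption{Fraction of the perfect forecast optimum guaranteed by pricing at the current rate in the loss system}\label{tab:sin}
\end{table}

\section{Conclusion}
For smooth regular valuations and exponential service, concavity of $\sigma$ is exactly the condition under which the optimal revenue is concave in the Poisson arrival rate process, for every farm size and every environment. Under this condition, constant demand is the best demand of a given mean in the long run. The stationary prices, applied to the current rate, earn at least the revenue that the stationary formula predicts. The gap between these two statements bounds the value of any forecast.

Our necessity result concerns concavity only. The two bounds of Theorem~\ref{thm:bounds} fail for some valuations, but they may hold under a weaker condition than ours. We do not know whether they hold for Weibull valuations of shape larger than one, for which concavity fails. The proofs also rely on arrivals being Poisson given their rate. Renewal streams of varying speed under optimal pricing remain to be studied.

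\appendix
\section{Examples of valuation distributions}\label{app:ex}
\begin{exmp}[Generalized Pareto]
Let $\oG(p)=(1+\kappa p/b)^{-1/\kappa}$ on its support in $\R_+$, where $b>0$ and $\kappa<1$. The case $\kappa=-1$ is the uniform distribution on $[0,b]$, and the limit $\kappa=0$ is the exponential distribution with mean $b$. These are the demand curves with constant pass-through of costs~\cite{BP}. We have $r(z)=\frac b\kappa(z^{1-\kappa}-z)$, so Assumption~\ref{as:reg} holds and $\sigma(B)=b+\kappa B$ is concave.
\end{exmp}

\begin{exmp}[Weibull]
Let $\oG(p)=\exp(-p^{1/\kappa})$ with $\kappa>0$, and put $s=-\log z$. Then $B=r'(z)=s^\kappa-\kappa s^{\kappa-1}$, which is nonnegative for $s\ge\kappa$. On this range
\[
\sigma=\frac{dB}{ds}=\kappa s^{\kappa-2}(s-\kappa+1)>0,\qquad \frac{d\sigma}{dB}=\frac{\kappa-2}{s}+\frac1{s-\kappa+1}.
\]
For $\kappa\ge1$ the last expression is nonincreasing in $s$, so $\sigma$ is concave. For $\kappa<1$ we have $\sigma\to0$ as $B\to\infty$, so $\sigma$ is not concave. Thus statement (b) of Theorem~\ref{thm:concave} holds exactly when the shape $1/\kappa$ is at most one. In particular, an increasing hazard rate does not ensure concavity.
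\end{exmp}

\begin{exmp}[Failure of both bounds]\label{ex:fail}
Let $K=\mu=1$. Let the valuation be $n^2$ with probability $n^{-3}$, and $1$ otherwise. This distribution does not satisfy Assumption~\ref{as:reg}. Comparing the two possible prices gives
\[
\theta(a)=\max\Big\{\frac a{1+a},\ \frac{n^2a}{n^3+a}\Big\}.
\]
Let $\lambda$ alternate periodically between $n^2$ and $\sqrt n$, spending the fraction $(n-\sqrt n)/(n^2-\sqrt n)$ of each period at $n^2$. Then $\avg\lambda=n$. As $n\to\infty$, we have $\theta(\avg\lambda)\to1$ and $\avg{\theta(\lambda)}\to2$.

Fix $n$. As the period tends to infinity, the revenue rate of pricing at the current rate tends to $\avg{\theta(\lambda)}$. So the upper bound fails by a factor approaching two.

Next let the period tend to zero. In reversed time, Bellman's equation reads $\dot\Delta_0=\lambda\,m(\Delta_0)-\Delta_0$ and $\dot v_1=\Delta_0$. The first equation is contracting, so the optimal revenue rate is the mean of its periodic solution. This solution oscillates by a vanishing amount, and its mean $x$ satisfies $x=n\,m(x)+o(1)$. Hence $x\to\theta(n)$, and the lower bound also fails by a factor approaching two.
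\end{exmp}

\section{Proofs for the computation of revenue}
\subsection{Proof of Lemma~\ref{lem:bellman}}\label{app:bellman}
Let $F(a,v)=aM(v)+Dv$. For $a\le\|\lambda\|_\infty$ this map is Lipschitz in $v$, with a constant $C$ in the maximum norm $|\cdot|$.
\begin{enumerate}[(a)]
\item The right side of Eq.~\eqref{eq:bellman} is a contraction on bounded adapted c\`adl\`ag processes, in the norm $\sup_te^{2Ct}\|v(t)\|_{L^\infty}$. This is the usual argument for such equations~\cite{DE}, and it gives existence and uniqueness.

The process $v(t)+\int_0^tF(\lambda(s),v(s))ds$ is a martingale of the environment. The Poisson measures that drive $X$ are independent of the environment. So this process is also a martingale in the joint filtration, and almost surely it has no jump in common with $X$. Let $R(t)$ be the revenue up to time $t$ of a policy with acceptance probability $z(t)$. By the product rule, $R(t)+v_{X(t)}(t)$ has drift zero in state $K$, and drift
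\[
\lambda(t)\big[r(z(t))-z(t)\Delta_k(v(t))-m(\Delta_k(v(t)))\big]\le0
\]
in state $k<K$. The drift vanishes for almost all $t$ if $z(t)$ attains the maximum defining $m(\Delta_k(v(t-)))$. Since $v(T)=0$, we get $J_k(\lambda)=\E\,v_k(0)$.

\item By Lemma~\ref{lem:flows}, each step of Eq.~\eqref{eq:scheme} preserves $\cC$. Under $\Phi$, the coordinate $\Delta_{K-1}$ follows the equation $\dot x=m(x)$. The other two operations do not increase its essential supremum. Hence
\[
\Delta_{K-1}(U^j)\le\Delta_{K-1}(\Phi_{T\|\lambda\|_\infty}0)<\oB,\qquad |U^j|\le m(0)\,T\|\lambda\|_\infty.
\]
These bounds define the compact convex set. Expanding the two flows gives
\[
U^j=\E\Big[U^{j+1}+\int_{t_j}^{t_{j+1}}F(\lambda(s),U^{j+1})\,ds\,\Big|\,\cF_{t_j}\Big]+O(h^2),
\]
uniformly in $j$. Comparing with Eq.~\eqref{eq:bellman}, the errors $e_j=\E|U^j-v(t_j)|$ satisfy $e_n=0$ and
\[
e_j\le(1+Ch)\,e_{j+1}+C\int_{t_j}^{t_{j+1}}\E|v(s)-v(t_{j+1})|\,ds+O(h^2).
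\]
The process $v$ is bounded and right continuous, so the sum of the integrals tends to zero as $n\to\infty$. Hence $e_0\to0$. Finally, $U^0_k\le U^0_0$ gives $J_k\le J_0$.\qed
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:stat}}\label{app:stat}
Existence and ordering follow the arguments of~\cite{KSMP}. Given $\theta$, the equations for $k=K,\dots,1$ determine $\Delta^*_{K-1},\dots,\Delta^*_0$ in turn, as continuous increasing functions of $\theta$. So $\theta-a\,m(\Delta^*_0)$ is continuous and increases with slope at least one. It has exactly one root. For $a=0$ the solution is zero.

Let $a>0$. If $\Delta^*_0\le0$, then Eq.~\eqref{eq:statdiff} gives inductively that $\beta_k\le0$ and that the $\Delta^*_k$ are nonpositive and nonincreasing. At $k=K-1$ this contradicts $\beta_{K-1}=m(\Delta^*_{K-1})>0$. So $\Delta^*_0>0$, and the same induction gives $\beta_k>0$ for all $k$. Thus the $\Delta^*_k$ increase in $k$, and $m(\Delta^*_{K-1})>0$ shows that $\Delta^*_{K-1}<\oB$.

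The matrix $L^\top$ generates a chain on $\cX'$ that moves up from $k$ at rate $\mu_{k+1}>0$, moves down at rate $\nu_k$, and is killed on leaving $\cX'$. This chain is transient, so $(-L)^{-1}$ exists and is nonnegative. The Jacobian in $\Delta^*$ of the left side of Eq.~\eqref{eq:statdiff} minus its right side is $L$. By Assumption~\ref{as:reg}, $m$ is three times continuously differentiable on an open set containing $[0,\oB)$. The implicit function theorem now gives the smoothness in $a$ and Eq.~\eqref{eq:xi}.\qed

\end{document}
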